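# On the Multicut Dominant of Trees with Few Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multicut of a graph with given terminal pairs is an edge set whose removal separates every pair. The multicut dominant is the polyhedron over which one minimizes to find a cheapest multicut. Chimani, Juhnke-Kubitzke, and Nover found facets of it that are supported on stars and trees, together with operations that produce further facets. We ask how large facet coefficients can become on a tree with $m$ edges and a fixed number of leaves. The terminal pairs are arbitrary, and coefficients are scaled to coprime integers.

There are two sharp thresholds. With at most three leaves, all coefficients are $0$ or $1$. With four leaves, they are unbounded but at most polynomial in $m$. With five leaves, they can be exponential in $m$. In fact, every finite set of positive integers occurs among the coefficients of a single facet, on a five-leaf tree whose size is linear in the binary encoding length of the set. We also describe the dominant completely for subdivided stars with at most four legs.

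**Keywords:** multicut, polyhedral study, facets, trees, perfect graphs

## 1 Introduction

Given a graph $G$ with non-negative edge weights and a set $S$ of terminal pairs, the *minimum multicut problem* asks for a cheapest edge set that meets every $s$-$t$-path with $\{s,t\}\in S$. On stars, this is the vertex cover problem [GVY97], so the multicut dominant $\mathrm{MultC}(G,S)$ is complicated even for trees. This source of complexity needs many leaves, however. On trees with a fixed number of leaves, the problem is solvable in polynomial time [GMS+22].

The facets of $\mathrm{MultC}(G,S)$ were studied in [CJN21]. The star inequalities introduced there have coefficients $0$ and $1$, and the $(n,k)$-tree inequalities use $n(n-1)$ leaves to obtain the coefficient $n-k$. Further facets arise by lifting, node splitting, and edge subdivision. One may hope that for a fixed number of leaves, these operations generate all facets from a finite list. We show that this fails already for four leaves, and that it fails badly for five.

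**Our Contribution.** Let $\kappa_\ell(m)$ be the largest coefficient of a facet-defining inequality of $\mathrm{MultC}(T,S)$, scaled to coprime integers. The maximum is over all trees $T$ with at most $\ell$ leaves and at most $m$ edges, and over all sets $S$. Terminals may be inner nodes. We prove

$$
\begin{aligned}
&\kappa_\ell(m)=1 &&\text{for } \ell\in\{2,3\},\\
\lfloor (m+1)/4\rfloor\le{}&\kappa_4(m)=O(m^{14}) &&\text{for } m\ge 7,\\
2^{\lfloor m/108\rfloor-1}\le{}&\kappa_\ell(m)\le(2\ell-3)^{m/2} &&\text{for } \ell\ge5,\ m\ge108.
\end{aligned}
$$

Thus $\kappa_\ell(m)=2^{\Theta(m)}$ for every fixed $\ell\ge5$, and five is the smallest number of leaves with this property. We do not determine the exact polynomial order of $\kappa_4$.

Section 2 fixes notation, and Section 3 proves the general upper bound. In Section 4 we describe the dominant of subdivided stars with at most four legs and show that five legs allow unbounded coefficients. Section 5 contains the constructions with four and five leaves. It also characterizes the trees whose subdivisions have bounded coefficients. In Section 6 we prove the polynomial bound for four leaves.

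**Related Work.** Conforti and Kaibel [CK22] show that the facets of Steiner cut dominants with a bounded number of terminals arise from a finite list by two operations. Our lower bounds rule out such a theorem for multicuts, with the number of leaves as parameter and the operations of [CJN21].

Galby et al. [GMS+22] solve weighted multicut on trees with $\ell$ leaves in time $2^{O(\ell^2\log\ell)}m^{O(1)}$. Like them, we distinguish whether an inner path of the tree is cut, but their results are algorithmic and do not concern facets. Our upper bounds use Payan's theorem that graphs of Dilworth number at most four are perfect [Pay83], and the structure of circuits in signed graphs [Zas82, Bou83]. The five-leaf construction encodes the classical binary addition chain.

## 2 Preliminaries

We write $x^\delta$ for the incidence vector of an edge set $\delta$, and $a(\delta)=\sum_{e\in\delta}a_e$. The *multicut dominant* is

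$$\mathrm{MultC}(G,S)=\mathrm{conv}\{x^\delta:\delta\text{ is a multicut}\}+\mathbb R_{\ge0}^{E(G)}.$$

Apart from the inequalities $x_e\ge0$, every facet-defining inequality $a^{\mathsf T}x\ge b$ has $a\ge0$ and $b>0$. We always scale $a$ to coprime integers. A multicut $\delta$ is *tight* if $a(\delta)=b$. The facet is *full* if $b$ and all entries of $a$ are positive.

An inequality defines a facet if and only if it does so on its support graph with the induced terminal pairs [CJN21, Theorem 3.7]. This support graph is connected, since the dominant of a disjoint union is a product. Subtrees have no more leaves than the whole tree, so it suffices to prove upper bounds for full facets. We use the standard criterion.

**Observation 2.1.** *A valid inequality with $a>0$ and $b>0$ defines a facet if and only if every equation $c^{\mathsf T}x=d$ satisfied by all tight multicuts is a multiple of $a^{\mathsf T}x=b$. In that case, such an equation is trivial as soon as one entry of $c$ is zero.*

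A *segment* of a tree is a maximal path whose inner nodes have degree two. If the tree is not a path, a segment ending in a leaf is a *leg*, and its other end is its *root*. The nodes of a leg are ordered away from the root. Two nodes *conflict* if the path between them contains both nodes of a terminal pair.

## 3 Basic Properties

**Lemma 3.1.** *For a full facet on a tree $T$, every tight multicut contains at most one edge of each segment.*

*Proof.* Order the edges of a segment from left to right. For an edge $g$ of the segment and an edge set $\gamma$, let $\gamma_{<g}$ and $\gamma_{>g}$ be the parts of $\gamma$ in the left and right component of $T-g$. Define $\gamma_{\le g}$ and $\gamma_{\ge g}$ accordingly.

Suppose that a tight multicut $\delta$ contains edges $e<f$ of the segment and none between them. By Observation 2.1, each edge $g$ lies in a tight multicut $\gamma$. Two multicuts containing $g$ can exchange their left parts, so $\lambda(g)=a(\gamma_{<g})$ does not depend on $\gamma$. Put $\omega=\lambda(f)=a(\delta_{\le e})>0$.

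Let $\gamma$ be tight, and let $g_1<\dots<g_k$ be its edges $g$ with $e\le g\le f$.

If $k=0$, then $\delta_{\le e}\cup\gamma_{>f}$ and $\gamma_{<e}\cup\delta_{\ge f}$ are multicuts of total weight $2b$. Both are therefore tight, and $a(\gamma_{<e})=\omega$.

If $k\ge1$, then $a(\gamma_{<e})=\lambda(g_1)$. For $i\ge2$, the sets $\delta_{\le e}\cup\gamma_{\ge g_i}$ and $\gamma_{\le g_{i-1}}\cup\delta_{\ge f}$ are multicuts, because no terminal pair lies between $e$ and $f$. Their total weight is $2b$, which gives $\lambda(g_i)=\omega$.

Hence all tight multicuts satisfy

$$\sum_{g\in E(T)_{<e}}a_gx_g+\sum_{e\le g\le f}(\omega-\lambda(g))\,x_g=\omega .$$

The coefficient of $x_f$ is zero, contradicting Observation 2.1. ∎

**Corollary 3.2.** *For $\ell\ge2$ we have $\kappa_\ell(m)\le(2\ell-3)^{m/2}$.*

*Proof.* For a full facet, choose a non-singular square matrix $A$ whose rows are incidence vectors of tight multicuts. By Cramer's rule, $(\det A)\,a/b$ is integral, so $a_e\le b\le|\det A|$ for all $e$. There are at most $2\ell-3$ segments, so each row has at most $2\ell-3$ ones. Hadamard's inequality gives the bound. ∎

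**Corollary 3.3.** *For a full facet on a tree other than a path, no segment contains a terminal pair, and the coefficients are non-increasing along each leg.*

*Proof.* A segment containing a terminal pair would meet each tight multicut exactly once, contradicting Observation 2.1. Now let $e'$ follow $e$ on a leg. In a tight multicut containing $e'$, replacing $e'$ by $e$ again gives a multicut. Hence $a_e\ge a_{e'}$. ∎

**Imposing Rules.** Our constructions share the following language. Let $A$ be a finite set of non-negative integers with $0\in A$. An *$A$-leg* is a leg whose edges carry the positive elements of $A$ as coefficients, in decreasing order. The *value* $y_i$ of an edge set $\delta$ on leg $i$ is the largest coefficient of an edge of $\delta$ on that leg, or $0$ if there is none. The leg contributes at least $y_i$ to $a(\delta)$. When we specify a multicut by its values, we use at most one edge per leg.

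Consider edges with coefficients $\alpha$ and $\beta$ on distinct legs $i$ and $j$. Making their outer ends a terminal pair imposes the condition "$y_i\ge\alpha$ or $y_j\ge\beta$". With several pairs we can impose any upward closed condition on $(y_i,y_j)$ that holds whenever one of the two values is maximal. We call such a condition a *rule*. A rule is waived exactly when $\delta$ contains an edge between the roots of the two legs.

Given an equation $c^{\mathsf T}x=d$, let $\varphi_i(y)$ be the entry of $c$ at the edge of leg $i$ with coefficient $y$, and let $\varphi_i(0)=0$.

## 4 Subdivided Stars

A *4-chain graph* is a graph whose node set is partitioned into four linearly ordered, possibly empty, stable sets $W_1,\dots,W_4$ such that $p<q$ in $W_i$ implies $N(p)\subseteq N(q)$. Given node weights, a clique is *critical* if it meets every stable set of maximum weight.

**Proposition 4.1.** *For a 4-chain graph with weights $w\ge0$, there is a non-negative combination of incidence vectors of critical cliques that is at least $w$. It equals $w$ at every node lying in a stable set of maximum weight.*

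*Proof.* The graph has Dilworth number at most four, so it is perfect [Pay83]. Its stable set polytope is therefore described by non-negativity and clique inequalities [Chv75]. The statement follows from complementary slackness. ∎

**Theorem 4.2.** *Let $T$ be a path or a subdivided star with at most four legs, and let $S$ be arbitrary. Then $\mathrm{MultC}(T,S)$ is described by $x\ge0$, the inequalities $x(E(P))\ge1$ for the paths $P$ joining terminal pairs, and*

$$x(E(T_K))\ge|K|-1 .$$

*Here $K$ ranges over the sets of three or four pairwise conflicting non-root nodes on distinct legs, and $T_K$ is the union of the paths from the root to $K$.*

*Proof.* At most one node of $K$ stays connected to the root, so the inequalities are valid. Conversely, consider a full facet on a subtree. If the subtree is a path, Lemma 3.1 shows that all coefficients and the right-hand side equal $1$. The inequality is then implied by a path inequality and $x\ge0$.

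Otherwise, let $W$ be the set of non-root nodes, and join conflicting nodes on distinct legs. This gives a 4-chain graph. Let $w(p)$ be the coefficient of the edge entering $p$ minus that of the edge leaving $p$, where the latter is $0$ at a leaf. By Corollary 3.3, $w\ge0$, and clearly $w\ne0$.

Let $\delta$ have at most one edge per leg, and let $X\subseteq W$ be the set of nodes that stay connected to the root. Then $a(\delta)=w(W)-w(X)$, and $\delta$ is a multicut if and only if $X$ is stable. Closing a stable set downwards along the legs keeps it stable. Thus tight multicuts yield stable sets of maximum weight.

By Proposition 4.1 there is a critical clique $K$. Every tight multicut satisfies $x(E(T_K))=|K|-1$, so this is the equation of the facet. Since $b>0$, we have $|K|\ge2$. The case $|K|=2$ gives a path again. ∎

In particular, $\kappa_2(m)=\kappa_3(m)=1$. The inequalities for $T_K$ are the complete star inequalities of [CJN21], with terminals allowed inside the legs. A fifth leg, even of length one, changes the situation.

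**Theorem 4.3.** *For each $n\ge2$ there are a subdivided star with five legs, a set of terminal pairs, and a facet whose coefficients are $1,\dots,n$.*

*Proof.* Take $A_i$-legs with $A_1=A_2=A_3=\{0,\dots,n\}$, $A_4=\{0,\dots,n-1\}$, and $A_5=\{0,1\}$. Write $z_i=\max A_i-y_i$ and impose the rules

$$
\begin{gathered}
z_1z_2=z_1z_5=z_3z_4=z_3z_5=0,\\
z_1+z_3\le n,\quad z_2+z_3\le n,\quad z_1+z_4\le n,\quad z_2+z_5\le n,\\
z_4=0\ \text{ or }\ z_2+z_4\le n-1.
\end{gathered}
$$

The support of $z$ lies in $\{1,3\}$, $\{2,3\}$, $\{1,4\}$, or $\{2,4,5\}$. In each case $\sum z_i\le n$, so $a^{\mathsf T}x\ge3n$ is valid.

An equation satisfied by all tight multicuts can be written as $\sum\psi_i(z_i)=d$ with $\psi_i(0)=0$. In the following tight choices, unlisted entries of $z$ are zero. Comparing $(z_1,z_3)=(k,n-k)$ with $(z_2,z_3)=(k,n-k)$ gives $\psi_1=\psi_2$. For $0\le k<n$, comparing $(z_1,z_4)=(k+1,n-1-k)$ with $(z_2,z_4,z_5)=(k,n-1-k,1)$ gives

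$$\psi_1(k+1)=\psi_1(k)+\psi_5(1).$$

Substituting back yields $\psi_i(k)=k\psi_5(1)$ for all $i$, and Observation 2.1 applies. ∎

## 5 Periodic Inequalities

Let $\langle D\rangle$ denote the total number of binary digits of the members of a set $D$. This section proves the following universality theorem.

**Theorem 5.1.** *Let $D$ be a finite non-empty set of positive integers. There are a tree $T$ with five leaves, maximum degree three, and at most $108\langle D\rangle$ edges, a set $S$ of terminal pairs, and a full facet of $\mathrm{MultC}(T,S)$ whose coefficients include $1$ and all members of $D$.*

Taking for $D$ a single power of two gives the lower bound on $\kappa_5$. In the construction, four legs force a pattern of coefficients to repeat periodically. The fifth leg then checks different additions in different periods.

Let $p\ge1$, let $N$ be a positive multiple of $p$, and let $B\subseteq\{0,\dots,p\}$ satisfy $0\in B$ and $p-B=B$. Put $A=B+p\mathbb Z$. Take an edge $uv$ with coefficient $N$. Attach two $(A\cap[0,N+p])$-legs $1,2$ at $u$, and two $(A\cap[0,N])$-legs $3,4$ at $v$. Impose the following rules:

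- (R1) $y_1+y_2\ge N+p$ and $y_3+y_4\ge N$.
- (R2) $y_1+y_3\ge N$ and $y_2+y_4\ge N$.
- (R3) One of $y_1,y_4$ is maximal, and one of $y_2,y_3$ is maximal.

Cutting $uv$ waives (R2) and (R3).

**Lemma 5.2.** *The inequality $a^{\mathsf T}x\ge3N+p$ is valid. Suppose that all tight multicuts satisfy $c^{\mathsf T}x=d$, and put $\varphi=\varphi_1$ and $\psi=\varphi_2$. Then $\varphi_4$ and $\varphi_3$ are restrictions of $\varphi$ and $\psi$, respectively. For $\beta\in B$ and $0\le i\le N/p$,*

$$
\varphi(\beta+ip)=\varphi(\beta)+i\varphi(p),\qquad
\psi(\beta+ip)=\psi(\beta)+i\varphi(p),\qquad
\psi(\beta)=\varphi(p)-\varphi(p-\beta). \tag{1}
$$

*Proof.* If $uv$ is cut, validity follows from (R1). Otherwise, by (R3), the sum $y_1+\dots+y_4$ equals one of

$$2N+p+(y_1+y_3),\quad 2N+p+(y_2+y_4),\quad 2N+2p+(y_3+y_4),\quad 2N+(y_1+y_2). \tag{2}$$

Each of these is at least $3N+p$.

Cutting $uv$ and satisfying (R1) with equality gives tight multicuts. Hence

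$$\varphi(y)+\psi(N+p-y)=\varphi(N+p),\qquad \varphi_4(y)+\varphi_3(N-y)=\varphi_4(N)=\varphi_3(N). \tag{3}$$

Without cutting $uv$, the values $(y,N+p,N-y,N)$ and $(N+p,y,N,N-y)$ are tight for all $y\in A\cap[0,N]$. They give

$$\varphi(y)+\varphi_3(N-y)=\varphi_3(N),\qquad \psi(y)+\varphi_4(N-y)=\varphi_4(N).$$

Together with (3), this proves the claim on $\varphi_4$ and $\varphi_3$.

Now subtract the second equation of (3) at $y$ from the first at $y+p$. This shows that $\varphi(y+p)-\varphi(y)$ is constant, and the constant is $\varphi(p)$. The statements on $\psi$ follow from the first equation of (3). ∎

**Corollary 5.3.** *For each $N\ge1$ there are a tree with four leaves and $4N+3$ edges, a set of terminal pairs, and a full facet whose coefficients are $1,\dots,N+1$.*

*Proof.* Take $p=1$ and $B=\{0,1\}$. By Lemma 5.2, $\varphi_i(y)=y\varphi(1)$ on all legs. Comparing tight multicuts with and without $uv$ gives $c_{uv}=N\varphi(1)$. ∎

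*Proof of Theorem 5.1.* Let $p=\max D$. Let $C$ consist of the positive numbers of the form $\lfloor z/2^j\rfloor$ or $2\lfloor z/2^{j+1}\rfloor$ with $z\in D$ and $j\ge0$. Then $D\cup\{1\}\subseteq C\subseteq[1,p]$ and $|C|\le2\langle D\rangle$. If $z\in C$ is even, then $z/2\in C$. If $z\in C$ is odd and $z>1$, then $z-1\in C$. We use the construction above with $B=C\cup(p-C)$ and $N=6p$.

Form a list of triples $(i,\beta,\gamma)$ in three blocks, each ordered by increasing $z$:

$$(0,0,z)\ \text{ for } z\in C;\qquad (1,z/2,z/2)\ \text{ for even } z\in C;\qquad (2,z-1,1)\ \text{ for odd } z\in C\setminus\{1\}.$$

With each triple associate $\tau=\beta+\gamma+2ip$ and

$$q_1=\beta+\gamma+(3+i)p,\quad q_2=(4+i)p,\quad q_3=\gamma+(3+i)p,\quad q_4=\beta+(3+i)p .$$

All $q_j$ lie in $A\cap[0,N]$, and

$$q_1+q_2=N+p+\tau,\qquad q_3+q_4=N+\tau,\qquad q_1\ge q_4,\qquad q_2\ge q_3. \tag{4}$$

Along the list, each $q_j$ is non-decreasing, and $\tau$ is positive and strictly increasing. Let $\tau^*\le5p$ be the last value of $\tau$.

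Subdivide $uv$ by a node $u'$, and give both new edges the coefficient $N$. Attach an $A_5$-leg at $u'$, where $A_5$ consists of $\tau^*$ and all numbers $\tau^*-\tau$. For each triple and each $j\le4$, add the rule

- (R4) $y_5>\tau^*-\tau$ or $y_j\ge q_j$.

The first four legs comprise $26$ periods, each with at most $2|C|-1$ edges. The fifth leg has $2|C|-1$ edges. So the tree has at most $27(2|C|-1)+2\le108\langle D\rangle$ edges. We claim that

$$a^{\mathsf T}x\ge3N+p+\tau^* \tag{5}$$

defines a facet.

We first prove validity. If $y_5=\tau^*$, it follows from Lemma 5.2. So let $y_5=\tau^*-\tau$ for some triple.

- If both $uu'$ and $u'v$ are cut, (R1) gives weight at least $4N+p$. This suffices, as $\tau^*\le N$.
- If exactly one of them is cut, (R4) applies to the two legs on the other side. By (R1) and (4), $y_1+\dots+y_4\ge2N+p+\tau$.
- If neither is cut, then $y_j\ge q_j$ for all $j\le4$. By (4), each expression in (2) is at least $3N+p+\tau$.

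Thus (5) holds in all cases.

Now let all tight multicuts satisfy $c^{\mathsf T}x=d$. The multicuts used in Lemma 5.2 remain tight if we set $y_5=\tau^*$ and replace $uv$ by either new edge. Hence the conclusions of that lemma hold.

Each triple gives two further tight multicuts with $y_5=\tau^*-\tau$. One cuts $u'v$ and has values $(q_1,q_2,0,N)$. The other cuts $uu'$ and has values $(0,N+p,q_3,q_4)$. They satisfy (R4) because the $q_j$ are non-decreasing along the list. Compare each with a tight multicut that cuts the same inner edge and has $y_5=\tau^*$. This gives

$$\varphi_5(\tau^*)-\varphi_5(\tau^*-\tau)=\varphi(q_1)+\psi(q_2)-\varphi(N+p)=\psi(q_3)+\varphi(q_4)-\varphi(N). \tag{6}$$

By (1), the second equality reduces to

$$\varphi(\beta+\gamma)=\varphi(\beta)+\psi(\gamma).$$

The first block of the list shows that $\varphi=\psi$ on $C$. The other two blocks then give $\varphi(z)=z\varphi(1)$ on $C$ by induction. By (1), this extends to $p-C$, and then to all values on the first four legs.

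Equation (6) for the last triple gives $\varphi_5(\tau^*)=\tau^*\varphi(1)$, and the other triples then give $\varphi_5(y)=y\varphi(1)$ on $A_5$. Finally, comparing tight multicuts with one and with no inner edge gives $c_{uu'}=c_{u'v}=N\varphi(1)$. Hence $c=\varphi(1)\,a$, and (5) defines a facet. All members of $C$ occur as coefficients on leg $1$. ∎

**Corollary 5.4.** *For a tree $T$, the facet coefficients are bounded over all subdivisions of $T$ and all sets of terminal pairs if and only if $T$ is a path or a subdivided star with at most four legs.*

*Proof.* One direction is Theorem 4.2. Every other tree has a node of degree at least five, or two nodes of degree at least three. Its subdivisions therefore contain all trees of Theorem 4.3, or all trees of Corollary 5.3 with $uv$ possibly subdivided. Subdividing an edge and lifting with zero coefficients preserve these facets [CJN21, Theorems 4.3 and 3.7]. ∎

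The operations in [CJN21, Sections 3 and 4] keep the coefficients integral and leave the right-hand side unchanged. By Corollary 5.3, they cannot generate all facets for trees with four leaves from a finite list.

## 6 Trees with Four Leaves

We now show that exponential coefficients need the fifth leaf.

**Theorem 6.1.** *We have $\kappa_4(m)=O(m^{14})$.*

The proof needs two auxiliary lemmata.

**Lemma 6.2.** *Let $k$ be fixed, and let $A$ be an integer matrix with at most $\rho$ rows and entries of size $O(1)$. Suppose that after deleting at most $k$ rows, every column has $\ell_1$-norm at most $2$. Then $\ker A$ is spanned by integer vectors of $\ell_1$-norm $O(\rho^{k+1})$.*

*Proof.* The kernel is spanned by vectors of minimal support. Restrict $A$ to such a support. There remain at most $\rho+1$ columns, and the kernel is a line.

Deleting the exceptional rows leaves the incidence matrix of a signed graph, whose kernel has dimension at most $k+1$. Its kernel vectors of minimal support can be scaled to have entries in $\{0,\pm1,\pm2\}$ [Zas82, Bou83]. Choose a basis of such vectors. The deleted rows take values $O(\rho)$ on them. By Cramer's rule, the line is spanned by a combination of the basis with integer coefficients of size $O(\rho^k)$. ∎

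Let $H$ be a 4-chain graph with positive weights $w$. We call the nodes of $W_1\cup W_2$ *left* and those of $W_3\cup W_4$ *right*. Let $U$, $L$, and $R$ be the families of maximum weight stable sets of $H$, of $H[W_1\cup W_2]$, and of $H[W_3\cup W_4]$.

Each member $X$ of these families meets $W_i$ in an initial interval. Let $X_i$ be its last node, or $0$ if the interval is empty. We write $\sim$ for adjacency. The symbol $0$ precedes all nodes and is adjacent to none.

**Lemma 6.3.** *Let $H$ have $n\ge1$ nodes. Assume that for every $i$ and every $p\in W_i\cup\{0\}$, some $X\in U$ has $X_i=p$. Then there is a non-zero integer weight vector $w'$ with $\|w'\|_1=O(n^{14})$ that is constant on each of $U$, $L$, and $R$.*

*Proof.* By Proposition 4.1, $w$ is a non-negative combination of critical cliques. We express the conditions on such a combination by a matrix to which Lemma 6.2 applies.

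For a clique $K$, let $K_i$ be its node in $W_i$, if there is one. Fix $E^i\in U$ with $W_i\subseteq E^i$ for $i=1,\dots,4$. If a clique has nodes $K_i$ and $K_j$ with $i\ne j$, then $E^j_i<K_i$.

**Claim 1.** *Let $K$ be a critical clique with two left nodes, disjoint from some $l\in L$. Then $|K|=4$. Moreover, there is an ordering $(i,j)$ of $\{3,4\}$, independent of $K$ and $l$, with $l_2\sim E^1_i$, $l_1\sim E^2_j$, and $l_2\not\sim K_j$.*

Maximality of $l$ gives $K_1\sim l_2$ and $K_2\sim l_1$. Replace the left part of $E^1$ by $l$. The result is at least as heavy as $E^1$ and misses $K$, so it is not stable. Hence $l_2\sim E^1_i$ for some $i\in\{3,4\}$, and so $E^2_i<E^1_i$. Likewise, $l_1\sim E^2_j$ and $E^1_j<E^2_j$ for some $j\in\{3,4\}$. These inequalities determine $i$ and $j$ and show $i\ne j$.

A set $Y\in U$ with $Y_2=l_2$ misses $K_1$, $K_2$, and $K_i$ if the latter exists. So $K_j$ exists and lies in $Y$. By symmetry, $K_i$ exists. This proves Claim 1. It also holds with left and right exchanged.

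Write $L=\{l^0,l^1,\dots\}$ with $l^j_1$ increasing and $l^j_2$ decreasing. The symmetric difference of $l^{j-1}$ and $l^j$ is the *left gap $j$*. The gaps are disjoint. For a node set $g$, put

$$G_j(g)=|g\cap l^j|-|g\cap l^{j-1}|.$$

Define right gaps and their functions from $R$ in the same way.

Call a critical 4-clique *open* if it is disjoint from a member of $L$ and from a member of $R$. If a clique meets every member of $L$, all left gap functions vanish on it, and similarly on the right. By Claim 1, the vector of all gap values of a critical clique that is not open therefore has $\ell_1$-norm at most $2$.

Suppose there is no open clique. Apply Lemma 6.2 to the matrix of gap values of all critical cliques. Each kernel vector describes a weight vector that is constant on $U$, $L$, and $R$. Since $w$ arises in this way, one of the small spanning vectors describes a non-zero $w'$.

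From now on we assume that an open clique exists. Exchanging $W_3$ and $W_4$ if necessary, we have for every critical 4-clique $K$, every $l\in L$, and every $r\in R$:

$$
\begin{aligned}
l\cap K=\emptyset&\ \Rightarrow\ l_2\sim E^1_3,\quad l_1\sim E^2_4,\\
r\cap K=\emptyset&\ \Rightarrow\ r_4\sim E^3_1,\quad r_3\sim E^4_2.
\end{aligned}\tag{7}
$$

To verify the second line, take an open $K$ disjoint from $l$ and $r$. The other ordering would give $r_4\sim E^3_2$. Since $l_2\sim E^1_3$, we have $E^3_2<l_2$. Then $K_4\sim l_2$, contrary to Claim 1. The relations (7) are invariant under the index permutations $(12)(34)$ and $(13)(24)$, and we use these symmetries freely.

*Splitting the 4-cliques.* Let $\mu_i$ be the minimum of $K_i$ over all open $K$. Then $E^j_i<\mu_i$ for $j\ne i$, and (7) gives $\mu_1\sim E^2_4$ and $\mu_2\sim E^1_3$. In particular, $\mu_1\sim\mu_4$ and $\mu_2\sim\mu_3$.

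Let $\mathcal K$ be the family of critical 4-cliques with $K_i\ge\mu_i$ for all $i$. The *halves* of $K\in\mathcal K$ are $\{K_1,K_3\}$ and $\{K_2,K_4\}$.

Call $X\in U$ *left-mixed* if it contains $\mu_1$ and $\mu_2$, and *right-mixed* if it contains $\mu_3$ and $\mu_4$. For every other $X\in U$, the indices $i$ with $\mu_i\in X$ lie in $\{1,3\}$ or in $\{2,4\}$. Such an $X$ meets the same halves as $E^1$ or as $E^2$. A left-mixed $X$ satisfies

$$X_3<E^1_3,\qquad X_4<E^2_4, \tag{8}$$

so it meets every critical 4-clique in a left node.

Choose left-mixed sets $X^1,\dots,X^t$, one for each occurring family $\{K\in\mathcal K:K_1\in X\}$. These families are nested, and we order them increasingly. Then $X^s_1$ increases and $X^s_2$ decreases with $s$.

The *level* of a critical 4-clique $K$ is the least $s$ with $K_1\in X^s$. A left gap is *occupied* if some $X^s$ meets it in both $W_1$ and $W_2$. The *level* of an unoccupied gap is the least $s$ such that $X^s$ misses its part in $W_2$. In both cases the level is $t+1$ if there is no such $s$.

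**Claim 2.** *A critical 4-clique $Q$ with level in $\{2,\dots,t\}$ belongs to $\mathcal K$.*

We have $Q_1>X^1_1\ge\mu_1$ and $Q_2>X^t_2\ge\mu_2$. Take an open $K$ with $K_2=\mu_2$, disjoint from $l\in L$. Since $l_2<X^t_2$, optimality of $l$ gives $l_1>X^t_1\ge Q_1$. A set $Y\in U$ with $Y_1=l_1$ misses $K_1$, $K_2$, and, by (7), $K_4$. So it contains both $K_3$ and $Q_1$. Hence $Q_3>K_3\ge\mu_3$. Symmetrically, $Q_4>\mu_4$.

**Claim 3.** *If a critical 4-clique $K$ has a node in an unoccupied left gap $j$, then $K$ and this gap have the same level.*

Let $\sigma$ be the level of the gap. For $s<\sigma$ we have $X^s_1\le l^{j-1}_1$, because the gap is unoccupied. For $s\ge\sigma$ we have $X^s_2\le l^j_2$. Since $K_1\sim K_2$ and one of these nodes lies in the gap, $K_1>l^{j-1}_1$ and $K_2>l^j_2$. Hence $K_1\in X^s$ exactly for $s\ge\sigma$.

**Claim 4.** *Let $Q$ be a critical clique with exactly one left node $q$. If some left-mixed $X$ misses $q$, then $Q$ meets every member of $R$.*

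By symmetry, let $q\in W_2$. If $Q$ has two right nodes, apply Claim 1. Otherwise $Q=\{q,q'\}$ with $q'\in X$. If $q'\in W_4$, then (8) gives $Q\subseteq E^2$, which is impossible. So $q'\in W_3$. Since $E^4_2<\mu_2\le X_2<q$, the set $E^4$ contains $q'$. Thus $q'$ has no neighbor in $W_4$ and lies in every member of $R$.

Call an occupied gap *free* if some critical clique has its only left node in this gap and meets every member of $R$. Call the other occupied gaps *rigid*.

**Claim 5.** *Let $X=X^s$ occupy a rigid gap $j$, and let $K\in\mathcal K$ and $r\in R$. If $K_2\in X$, then $K_4\in r\iff r_3\not\sim\mu_2$. If $K_1\in X$, then $K_3\in r\iff r_4\not\sim\mu_1$.*

By symmetry it suffices to treat $K_2\in X$. Optimality of $l^{j-1}$ and $l^j$ gives

$$l^{j-1}_1<X_1<l^j_1,\qquad l^j_2<X_2<l^{j-1}_2 .$$

So the left part of $X$ is not in $L$, and replacing it by $l^{j-1}$ destroys stability. Put $p=l^{j-1}_2$. By (8), $p\not\sim X_4$, and hence $p\sim X_3$.

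Take a critical clique $Q$ containing $X_3$. It has no node in $W_1$, since $X_3\in E^1$. Take $Y\in U$ with $Y_2=p$. This set misses $X_3$. If it contained $Q_2$, then $X_2<Q_2\le p$, and the gap would be free by Claim 4. So $Y$ contains $Q_4$. It also contains $K_2$, whence $K_4>Q_4$ and $K_4\sim X_3$.

If $r_3\sim\mu_2$, then $X_3<r_3$, and thus $K_4\notin r$. If $r_3\not\sim\mu_2$, then $K_3\notin r$, because $K_3\sim\mu_2$. In this case also $r_3\not\sim E^4_2$, so (7) forces $K_4\in r$. This proves Claim 5.

*The matrix.* We take one column for each critical clique outside $\mathcal K$ and one for each half of each $K\in\mathcal K$. For $X\in U$, let $[X]$ be the row with entry $|g\cap X|$ at each half $g$ and entry $0$ elsewhere. The *left rows* are the $G_j$ and

$$C_s=[X^s]-[X^{s-1}]-\sum_{j\text{ unoccupied of level }s}G_j\qquad(2\le s\le t).$$

The *right rows* are defined symmetrically, using right-mixed sets $Z^1,Z^2,\dots$. We add the rows $[E^1]-[E^2]$, $[X^1]-[E^2]$, and $[Z^1]-[E^2]$, as far as they are defined, and declare these three *exceptional*.

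On a kernel vector, all rows $[X]$ with $X\in U$ take the same value. So every kernel vector describes a weight vector that is constant on $U$, $L$, and $R$. Splitting the cliques of $\mathcal K$ into halves shows that $w$ arises in this way. It remains to bound the column norms.

A 4-clique outside $\mathcal K$ has no entries in the rows $C_s$ or their right analogues, by Claims 2 and 3. It is not open, so its column has norm at most $2$.

Consider a smaller clique. A side on which it has zero or two nodes contributes nothing, by Claim 1. A side with one node contributes at most $1$, with one exception, which we describe on the left. If the node lies in an unoccupied gap with level in $\{2,\dots,t\}$, it contributes $2$. But then $X^1$ or $X^t$ misses it, and by Claim 4 the other side contributes nothing.

Finally, consider a half of a clique $K$ of level $s$. By Claim 3, it has at most two entries in left rows: one in $C_s$, and one in the row $G_j$ of the gap containing its left node, if there is such a gap. If that gap is unoccupied, the entry in $C_s$ cancels. If it is free, some column is a signed unit vector in row $G_j$, and we use it to cancel the entry in $G_j$. Each half needs at most one such column operation per side. These operations change the norms of kernel vectors by at most a constant factor.

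Only rigid gaps remain. Declare the rows of the first and the last rigid left gap exceptional. Call $K\in\mathcal K$ *special* if it has a node in a gap strictly between them. For special $K$, a set $X^s$ occupying the first rigid gap contains $K_2$, and one occupying the last contains $K_1$. By Claim 5, the nodes $K_3$ of all special cliques lie in the same right gap or all in none. The same holds for the nodes $K_4$.

Let $r\in R$ be disjoint from some open clique. By (7), $r_3\sim\mu_2$ and $r_4\sim\mu_1$, so by Claim 5, $r$ is disjoint from every special clique. For special $K,K'$, maximality of $r$ gives $K_3\sim r_4<K'_4$, and hence $K_3\sim K'_4$. No right-mixed set contains both of these nodes, so all special cliques have the same level on the right.

Consequently, the halves of special cliques have entries in at most three right rows altogether. Declare these rows exceptional, and proceed symmetrically for rigid right gaps. There are at most $3+2(2+3)=13$ exceptional rows. In the other rows, a half has at most one entry on each side, or two on one side and none on the other. All these entries are $\pm1$. Lemma 6.2 now yields $w'$. ∎

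*Proof of Theorem 6.1.* Consider a full facet. By Theorem 4.2, we may assume that the tree consists of a segment $M$ from $u$ to $v$, legs $1,2$ at $u$, and legs $3,4$ at $v$.

We may also assume that the coefficients decrease strictly along each leg. Indeed, if $e'$ follows $e$ and $a_e=a_{e'}$, contract $e'$. The inequality stays valid. Replacing $e'$ by $e$ maps tight multicuts to tight multicuts, and on incidence vectors this is a surjective linear map. So the contracted inequality defines a facet with the same set of coefficients.

The *position* of a tight multicut on a leg is the last node that stays connected to the root. By Lemma 3.1, the indicator of a position is an affine function of the variables of that leg. Position $p$ on leg $i$ costs $F_i(p)$, the coefficient of the edge leaving $p$, or $0$ at the leaf. Call a position *used* if it occurs in a tight multicut avoiding $M$.

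For $e\in M$, call a pair $(p_1,p_2)$ of positions on legs $1,2$ *feasible for $e$* if $p_1$ and $p_2$ conflict neither with each other nor with the end of $e$ nearer to $u$. The tight multicuts containing $e$ have exactly the cheapest feasible pairs as their positions on these legs. Let $\mathcal L$ be the set of cheapest pairs for the edge of $M$ at $u$. Since costs decrease strictly, distinct pairs in $\mathcal L$ share no position.

The edges whose cheapest pairs belong to $\mathcal L$ form an initial part $M'$ of $M$. Call a position *private* if it occurs in no tight multicut avoiding $M'$. Suppose every pair in $\mathcal L$ has a private position, and choose one from each pair. On all tight multicuts, the indicators of the chosen positions sum to $x(M')$. This equation does not involve leg $3$, contradicting Observation 2.1.

So some pair in $\mathcal L$ has no private position. If $M'\ne M$, this pair would be feasible for the first edge after $M'$, and that edge would belong to $M'$. Hence $M'=M$, and some pair in $\mathcal L$ consists of two used positions.

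By Observation 2.1, each unused position on legs $1,2$ occurs in a tight multicut, and thus in exactly one pair of $\mathcal L$. Its partner is used, since otherwise the two indicators would agree on all tight multicuts. The same statements hold for the corresponding set $\mathcal R$ of pairs on legs $3,4$.

Let $W_i$ consist of the used positions on leg $i$ except the first. Join conflicting positions on distinct legs. Put $w(p)=F_i(p^-)-F_i(p)>0$, where $p^-$ is the preceding used position. The first used position of a leg conflicts with no used position on another leg. By Corollary 3.3, four used positions define a multicut avoiding $M$ exactly if no two of them conflict.

We thus obtain a 4-chain graph in which $U$ corresponds to the tight multicuts avoiding $M$. The families $L$ and $R$ correspond to the pairs in $\mathcal L$ and $\mathcal R$ with two used positions. The graph is non-empty: otherwise $\mathcal L$ would be a single pair, although every leg has at least two positions. Lemma 6.3 therefore provides a non-zero integer vector $w'$ with $\|w'\|_1=O(m^{14})$.

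For used positions $p$, put

$$F'_i(p)=-\sum_{q\in W_i,\ q\le p}w'(q).$$

Extend these functions to unused positions so that $F'_1+F'_2$ is constant on $\mathcal L$ and $F'_3+F'_4$ is constant on $\mathcal R$. Each unused position has a used partner, so all values are integers of size $O(m^{14})$.

Shift each $F'_i$ to vanish at the leaf, and use its values as coefficients on leg $i$. The legs now contribute one constant on the tight multicuts avoiding $M$, and another on those meeting $M$. Give every edge of $M$ the first constant minus the second as its coefficient.

The result is a non-zero integer vector $c$ with entries $O(m^{14})$ that is constant on all tight multicuts. By Observation 2.1, it is a multiple of $a$. Since the entries of $a$ are coprime, $a_e\le|c_e|$ for all $e$. ∎

## 7 Conclusion and Open Problems

On trees with arbitrary terminal pairs, the facet coefficients of the multicut dominant become unbounded at four leaves and exponential at five. Two questions remain.

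Theorem 5.1 uses three nodes of degree three, while Theorem 4.3 gives only linear growth on subdivided stars with five legs. Can such stars have exponential coefficients?

The exponent in Theorem 6.1 comes from treating thirteen rows by Cramer's rule, and we have no example with superlinear growth.

**Conjecture 7.1.** *We have $\kappa_4(m)=\Theta(m)$.*
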